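\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\fs}{\mathbf f}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Acal}{\mathcal A}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bpsi}{\boldsymbol\psi}

\title{Sharp Versatile Value Estimation\\ for Constraint-Conditioned Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A versatile safe reinforcement learning (RL) agent is trained at $N$ evenly spaced cost thresholds and must estimate its Q functions at all the others. Yao et al.\ bound the error by a multiple of $B(p)/N^{\beta(p)}$ when the Q functions are polynomials of degree $p$ in the threshold. We improve this theorem in two directions. (1) We determine the best possible bound for every $N>p$, in closed form up to absolute constants, and find its leading constant in each asymptotic regime. The same order holds at all thresholds simultaneously. (2) We remove the linear and polynomial assumptions. The optimal Q functions of a constrained MDP can be chosen monotone in the threshold, and a coverage condition makes them Lipschitz. This gives an $N^{-1/3}$ error bound with no feature model. With both polynomial features and coverage, the minimax rate is $\min\{(p+1)N^{-1/2},N^{-1/3}\}$, whereas least squares can have exponentially large error. All lower bounds are realized by constrained MDPs.
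\end{abstract}

\section{Introduction}

Safe RL maximizes reward while keeping the expected cost below a threshold~\cite{altman}. The threshold wanted at deployment is often unknown during training. Constraint-Conditioned Policy Optimization (CCPO), due to Yao et al.~\cite{yao}, trains at a few thresholds and extends the learned critics to the rest. Its main theorem assumes $M$ linear features bounded by $K_\fs$, polynomial dependence of degree $p$ on the threshold, and Gaussian errors of scale $\sigma$. For $N$ evenly spaced thresholds, it states that with confidence $1-\alpha$,
\begin{equation}\label{eq:old}
|\hat Q_\fs(s,a|\epsilon)-Q^*_\fs(s,a|\epsilon)|\le \frac{z_{\alpha/2}B(p)}{N^{\beta(p)}}\sqrt{\sigma^2K_\fs^2M}.
\end{equation}
This leaves two questions.

\noindent\textbf{(1) The true cost of the degree.} How does the smallest achievable error depend jointly on $N$ and $p$? The delicate case is $N\ll p^2$, when training thresholds are scarce.

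\noindent\textbf{(2) The need for a feature model.} The optimal return of a finite constrained MDP is piecewise linear in the threshold, so the polynomial assumption usually fails. What can be guaranteed without it?

We answer the first question through a probabilistic formula for the prediction variance, and the second through the Lagrangian structure of the control problem. Our contributions are the following.

\noindent\textbf{1. We find the optimal form of \eqref{eq:old}.} With $d=p+1$ and $t=d^2/N$, the best factor that can replace $B(p)/N^{\beta(p)}$ is, up to absolute constants and for all $1\le p<N$,
\begin{equation}\label{eq:W}
W=\frac{\sqrt\Omega}{1+e\,t\log(1+t)},\qquad \Omega=\frac{(N+d)!\,(N-d)!}{(N!)^2}-1 .
\end{equation}
This formula is asymptotically exact as $t\to0$ and as $t\to\infty$, and we identify the limit in between. Covering all thresholds at once costs only a constant factor (Theorem~\ref{thm:poly}).

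\noindent\textbf{2. We bound the error without a feature model.} Under coverage, the error is $O(N^{-1/3})$ at each threshold. Without coverage, this rate holds on average over thresholds (Theorem~\ref{thm:mono}).

\noindent\textbf{3. We prove lower bounds against all estimators.} The bound of Theorem~\ref{thm:poly}(a) is exactly minimax. Under coverage we determine the minimax error up to absolute constants, with or without polynomial features, apart from a doubly logarithmic factor at very low noise (Theorem~\ref{thm:lower}).

\section{Related Work}

\textbf{Safe RL with varying thresholds.} Besides CCPO, threshold-conditioned policies appear in budgeted RL~\cite{carrara} and in offline sequence models. For the latter, Bai et al.~\cite{bai} bound the mismatch between requested and realized returns. Sensitivity of the optimal \emph{return} to the threshold follows from duality; see for example~\cite{singh}. Monotonicity of the cost in the Lagrange multiplier and randomization between two Lagrangian optimizers go back to Beutler and Ross~\cite{beutler}. We use both ideas at every state, together with an observation familiar from comonotonicity~\cite{denneberg}: nondecreasing functions that add up to the identity are Lipschitz. Our coverage condition is the one used by Munos and Szepesv\'ari~\cite{munos}.

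\noindent\textbf{Polynomials on evenly spaced points.} For fixed $p$ and large $N$, the maximal prediction variance $(p+1)^2/N$ is classical~\cite{guest}. Dette's bound for Hahn polynomials~\cite[Theorem 3.2]{dette} implies that it is an upper bound once $N>2p(p-1)$. Demanet and Townsend~\cite{demanet} treat noisy least squares in the uniform norm for $p\le\frac12\sqrt{N-1}$. So the case $t\to0$ of \eqref{eq:W} is known. For larger degrees, the closest results concern polynomials bounded on the grid. Coppersmith and Rivlin~\cite{cr} prove growth $e^{\Theta(p^2/N)}$, Rakhmanov~\cite{rakhmanov} gives interior bounds, and Kuijlaars~\cite{kuijlaars} finds the growth up to $e^{o(N)}$ when $p/N$ converges in $(0,1)$. These determine the prediction variance only on the exponential scale. The role of Kummer's function near the endpoints is known~\cite{barnard}, and at integer $x$ the integral in \eqref{eq:kummer} is the diagonal of the discrete Laguerre kernel~\cite{bo}. The factor $e\log t$ arises as in the Lebesgue constant of equispaced interpolation~\cite{schonhage}.

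\noindent\textbf{Minimax estimation.} Local averaging and its $N^{-1/3}$ rate for Lipschitz functions are standard~\cite{stone}, as are lower bounds from one-dimensional subfamilies~\cite{donoho}. We add the proof that optimal critics have the required regularity, and hard instances that are both polynomial and critics of a constrained MDP.

\section{Problem Formulation}

\subsection{Constrained Markov Decision Processes}\label{sec:cmdp}
Consider a constrained MDP (CMDP) $(\mathcal S,\Acal,\Pcal,r,c,\mu_0)$ with discount $\gamma\in(0,1)$. The state space is Borel and the action space is compact metric. The expected one-step reward $r(s,a)$ and cost $c(s,a)\ge0$ are bounded, measurable and continuous in $a$. For every bounded measurable $v$, the function $\Pcal v(s,a)=\int v(s')\Pcal(ds'|s,a)$ is continuous in $a$. The continuity conditions are automatic when $\Acal$ is finite.

For $\fs\in\{r,c\}$, let $V^\pi_\fs$ be the discounted value and let $H_\fs=(\sup\fs-\inf\fs)/(1-\gamma)$. An optimal versatile policy satisfies
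\[
\pi^*(\cdot|\epsilon)\in\arg\max\{V^\pi_r(\mu_0):V^\pi_c(\mu_0)\le\epsilon\},\qquad\epsilon\in[\epsilon_L,\epsilon_H],
\]
and $Q^*_\fs(s,a|\epsilon)$ denotes its Q function. We assume strict feasibility, $\zeta:=\epsilon_L-\min_\pi V^\pi_c(\mu_0)>0$. Theorem~\ref{thm:poly} uses none of these regularity conditions.

\subsection{Value Estimation beyond the Training Thresholds}
Let $n=N-1\ge1$ and $\Delta=\epsilon_H-\epsilon_L$. The training thresholds are $\tilde\epsilon_i=\epsilon_L+i\Delta/n$ for $0\le i\le n$. In the \emph{grid coordinate} $x=n(\epsilon-\epsilon_L)/\Delta\in[0,n]$ they are the integers. Fix $\fs$. At a pair $(s,a)$, the behavior agents supply
\begin{equation}\label{eq:data}
Y_i=Q^*_\fs(s,a|\tilde\epsilon_i)+\xi_i,\qquad 0\le i\le n,
\end{equation}
where the $\xi_i$ are independent centered Gaussians of variance at most $\tau^2$. Put $u=z_{\alpha/2}\tau$, where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of $\mathcal N(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

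\section{Method}
We first work under the assumptions of CCPO. We then replace them by properties of the CMDP itself, and finally show that the bounds are optimal. The three theorems and Proposition~\ref{prop:mono} are proved in the Appendix.

\subsection{Polynomial value estimation}

\begin{Assumption}[Linear critics]\label{as:lin}
$Q^*_\fs(s,a|\epsilon)=\bpsi(s,a)^\top\bz^*(\epsilon)$ for a given feature map $\bpsi$ with values in $\mathbb R^M$ and $\|\bpsi\|_\infty\le K_\fs$.
\end{Assumption}

\begin{Assumption}[Polynomial features]\label{as:poly}
Each coordinate of $\bz^*$ is a polynomial of degree at most $p$. Behavior agent $i$ supplies $\bz_i=\bz^*(\tilde\epsilon_i)+\boldsymbol e_i$, where the $e_{ij}\sim\mathcal N(0,\sigma_j^2)$ are independent and $\sigma=\max_j\sigma_j$.
\end{Assumption}

These are the assumptions of~\cite{yao}, with the Gaussian remainder read as independent noise in the training data. If a fresh remainder were also added to the target, no error bound could tend to zero. The values $Y_i=\bpsi(s,a)^\top\bz_i$ satisfy \eqref{eq:data} with $\tau^2=\sigma^2K_\fs^2M$, so the right side of \eqref{eq:old} is $uB(p)/N^{\beta(p)}$.

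Let $\hat Q_\fs$ be the least-squares fit of degree $p$ to these values. Let $\phi_0,\phi_1,\dots,\phi_n$ be the orthonormal polynomials for counting measure on $\{0,\dots,n\}$. The prediction variance per unit noise, and its maximum, are
\[
\Lambda_p(x)=\sum_{k=0}^p\phi_k(x)^2,\qquad\Lambda^*=\max_{0\le x\le n}\Lambda_p(x).
\]

\begin{Theorem}[Sharp estimation error]\label{thm:poly}
Suppose Assumptions~\ref{as:lin} and~\ref{as:poly} hold with $1\le p<N$, and let $t$ and $W$ be as in \eqref{eq:W}.
\begin{enumerate}[label=(\alph*)]
\item For each $(s,a,\epsilon)$, with probability at least $1-\alpha$,
\[
|\hat Q_\fs(s,a|\epsilon)-Q^*_\fs(s,a|\epsilon)|\le z_{\alpha/2}\sqrt{\Lambda^*}\sqrt{\sigma^2K_\fs^2M},\qquad\text{where }\ \sqrt{\Lambda^*}\asymp W.
\]
\item The ratio $\sqrt{\Lambda^*}/W$ tends to $1$ along every sequence with $t\to0$ or $t\to\infty$. If $N\to\infty$ and $t\to t_0\in(0,\infty)$, then
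\begin{equation}\label{eq:kummer}
\Lambda^*\to\max_{0\le x\le1}\int_0^{t_0}e^{-v}\,{}_1F_1(-x;1;v)^2\,dv .
\end{equation}
If $N>\binom{p+2}2$, then $\Lambda^*\le(p+1)(p+2)/N$.
\item There is an absolute constant $C$ such that for each $(s,a)$, with probability at least $1-\alpha$,
\[
\sup_\epsilon|\hat Q_\fs(s,a|\epsilon)-Q^*_\fs(s,a|\epsilon)|\le\tau\sqrt{\Lambda^*}\Big(C+\sqrt{2\log(1/\alpha)}\Big).
\]
The same holds for the supremum over all $(s,a,\epsilon)$, with $C\sqrt M$ in place of $C$.
\end{enumerate}
\end{Theorem}

The proof has two main ideas. A difference identity shows that $\Lambda_p$ is controlled by its values on the first grid cell. There, $\Lambda_p(x)/\Omega$ lies between the squared mean and the second moment of $(-1)^J\binom xJ$, for a random integer $J$ concentrated near $t$.

\subsection{Monotone value estimation}
The factor $W$ is exponentially large in $p^2/N$ because a polynomial can oscillate between grid points. The budget constraint limits how a critic can move.

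\begin{Assumption}[Coverage]\label{as:cov}
At the queried pair, $\Pcal(\cdot|s,a)\le C_0\,\mu_0(\cdot)$.
\end{Assumption}

In a finite CMDP where $\mu_0$ has full support, this holds at every pair with $C_0=1/\min_s\mu_0(s)$.

\begin{Proposition}[Monotone critics]\label{prop:mono}
Every CMDP of Section~\ref{sec:cmdp} has a stationary optimal versatile policy for which $Q^*_r(s,a|\epsilon)$ and $Q^*_c(s,a|\epsilon)$ are nondecreasing in $\epsilon$ at every $(s,a)$. Under Assumption~\ref{as:cov} they are Lipschitz in $\epsilon$, with constants $L_c=\gamma C_0$ and $L_r=\gamma C_0H_r/\zeta$.
\end{Proposition}

When optimal policies are not unique, $Q^*_\fs$ refers from now on to this choice. For $v>0$ and $l\ge0$, define
\[
k(v,l)=\min\{N,\lceil(v/l)^{2/3}\rceil\},\qquad\rho(v,l)=\frac v{\sqrt N}+2(v^2l)^{1/3}+l,
\]
with $k(v,0)=N$. Let $\bar Q_k(s,a|\epsilon)$ be the average of the $Y_i$ over the $k$ training thresholds nearest to $\epsilon$. Put $\ell=L_\fs\Delta/n$, which bounds the change of the critic between adjacent training thresholds.

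\begin{Theorem}[Estimation error without a feature model]\label{thm:mono}
Suppose the data satisfy \eqref{eq:data}.
\begin{enumerate}[label=(\alph*)]
\item With $\ell_0=2H_\fs/n$ and $k=k(\tau,\ell_0)$, at every $(s,a)$,
\[
\frac1\Delta\int_{\epsilon_L}^{\epsilon_H}\E\,|\bar Q_k(s,a|\epsilon)-Q^*_\fs(s,a|\epsilon)|\,d\epsilon\le\rho(\tau,\ell_0).
\]
\item Under Assumption~\ref{as:cov}, take $k=k(u,\ell)$. For each $\epsilon$, with probability at least $1-\alpha$,
\[
|\bar Q_k(s,a|\epsilon)-Q^*_\fs(s,a|\epsilon)|\le\rho(u,\ell).
\]
\item Under Assumptions~\ref{as:lin}--\ref{as:cov}, with $1\le p<N$, whichever of $\hat Q_\fs$ and $\bar Q_k$ has the smaller bound has error $\lesssim R:=\min\{uW,\rho(u,\ell)\}$ with probability at least $1-\alpha$. If $\ell\le u$, then
\[
R\asymp\min\Big\{\frac{(p+1)u}{\sqrt N},\ \frac u{\sqrt N}+\Big(\frac{u^2L_\fs\Delta}N\Big)^{1/3}\Big\}.
\]
\end{enumerate}
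\end{Theorem}

The condition $\ell\le u$ reads $N\ge1+L_\fs\Delta/u$ and does not involve $p$. Under it, part (c) gives \eqref{eq:old} with $B(p)\asymp p+1$ and $\beta=1/2$ for every degree $p<N$.

\subsection{Theoretical analysis}
For the lower bounds take $\fs=c$, $M\ge2$ and $\sigma_j=\sigma>0$ for all $j$. An estimator is any function, possibly randomized, of $\bpsi$ and $\bz_0,\dots,\bz_n$. A radius $w$ is \emph{achievable} on a class of CMDPs if some estimator has error at most $w$ with probability at least $1-\alpha$, for each CMDP in the class and each admissible query $(s,a,\epsilon)$.

\begin{Theorem}[Optimality]\label{thm:lower}
Let $1\le p<N$. In (b) and (c), let $\alpha\le0.1$ and $C_0>1$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions~\ref{as:lin} and~\ref{as:poly}, the smallest achievable radius is exactly $u\sqrt{\Lambda^*}$.
\item Under Assumptions~\ref{as:lin}--\ref{as:cov}, every achievable radius is $\gtrsim R/\log\log(e^e+\ell/u)$. In particular it is $\gtrsim R$ when $\ell\le u$.
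\item If in (b) the map $\bz^*$ need not be polynomial, every achievable radius is $\gtrsim\rho(u,\ell)$.
\end{enumerate}
\end{Theorem}

The E-step of CCPO chooses its action distribution after seeing the estimated critic, so it needs a bound that is uniform over queries.

\begin{Proposition}[Safety of the E-step]
Under Assumptions~\ref{as:lin} and~\ref{as:poly} for $\fs=c$, put $w=\tau\sqrt{\Lambda^*}\big(C\sqrt M+\sqrt{2\log(1/\alpha)}\big)$. With probability at least $1-\alpha$, for all $\epsilon$ and all state--action distributions $\nu$,
\[
\E_\nu\hat Q_c(\cdot|\epsilon)\le\epsilon\quad\Longrightarrow\quad\E_\nu Q_c^*(\cdot|\epsilon)\le\epsilon+w .
\]
\end{Proposition}
\begin{proof}
Integrate the last statement of Theorem~\ref{thm:poly}(c) against $\nu$.
\end{proof}

\begin{Remark}[$\epsilon$-sample complexity]
Under Assumptions~\ref{as:lin}--\ref{as:cov}, an accuracy $\delta\le u$ is reached with
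\[
N\lesssim\frac{u^2}{\delta^2}\min\Big\{(p+1)^2,\ 1+\frac{L_\fs\Delta}\delta\Big\}
\]
thresholds. By Theorems~\ref{thm:poly}(b) and~\ref{thm:lower}(a), \eqref{eq:old} cannot hold for all large $N$ with $\beta(p)>1/2$, whatever $B(p)$ is. Remark~1 of~\cite{yao} associates a higher degree with better data efficiency. In the present model the optimal exponent is $1/2$ for every fixed degree, and the optimal error is nondecreasing in $p$.
\end{Remark}

\section{Examples}
We report no experiments. Table~\ref{tab} evaluates the theorems to answer two questions: (1) how fast does the error grow when thresholds are scarce, and (2) how much does coverage help? The entries follow from \eqref{eq:W} and Stirling's formula.

\begin{table}[ht]
\centering
\caption{Smallest achievable radius divided by $u$, as $N\to\infty$ with $u$ and $L_c\Delta$ fixed. The middle column is asymptotically exact. The last column gives the order.}\label{tab}
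\medskip
\begin{tabular}{lcc}
\toprule
Degree & Assumptions 1--2 & Assumptions 1--3\\
\midrule
$p\ll N^{1/2}$ & $(p+1)/\sqrt N$ & $\min\{(p+1)N^{-1/2},N^{-1/3}\}$\\
$p\sim\sqrt{t_0N}$ & square root of \eqref{eq:kummer} & $N^{-1/3}$\\
$N^{1/2}\ll p\ll N^{3/4}$ & $e^{t/2}/(e\,t\log t)$ & $N^{-1/3}$\\
$p=N-1$ & $2^N/(e\,\pi^{1/4}N^{5/4}\log N)$ & $N^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

The error of least squares does not depend on the true polynomial, so it follows the middle column even under coverage. \textbf{Under coverage, least squares is therefore rate-optimal exactly when $p=O(N^{1/6})$.}

\section{Conclusion}
We have determined the optimal form of the estimation theorem behind CCPO and shown that the structure of a CMDP can replace its feature assumptions. Several limitations remain. The constants hidden in $\asymp$ are not computed, and Theorem~\ref{thm:lower}(b) leaves a doubly logarithmic gap when $\ell\gg u$. The results concern one constraint, independent Gaussian errors, and estimators built from the behavior critics. They do not account for errors in training the features or the actor, so they should not be taken as a safety certificate for a deployed system.

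\appendix

\section{Proof of Theorem~\ref{thm:poly}}

\subsection{Preliminaries}
Write $\Phi=(\phi_0,\dots,\phi_p)$ and $\|h\|_N^2=\sum_{i=0}^nh(i)^2$. Then $\Lambda_p(x)=\|\Phi(x)\|^2$ is the maximum of $h(x)^2/\|h\|_N^2$ over nonzero polynomials of degree at most $p$. Least squares is an orthogonal projection, so
\begin{equation}\label{eq:err}
\hat Q_\fs-Q^*_\fs=\sum_{j=1}^M\psi_j(s,a)\sigma_jZ_j(x),\qquad Z_j(x)=\Phi(x)^\top g_j,
\end{equation}
with independent standard Gaussian vectors $g_j$. The error is thus a centered Gaussian of variance at most $\tau^2\Lambda^*$. This proves the probability statement in (a).

For $0\le k\le n$ define
\[
G_k(x)=\sum_{j=0}^ka_{kj}b_j(x),\quad a_{kj}=\frac{(k+j)!\,(n-j)!}{(k-j)!\,j!\,n!},\quad b_j(x)=(-1)^j\binom xj,\quad A_k=\prod_{j=1}^k\frac{N+j}{N-j},
\]
with $a_{kj}=0$ for $j>k$ and $G_{-1}=0$. The $G_k$ are the Hahn polynomials with parameters $(0,0,n)$. They satisfy $\phi_k^2=(2k+1)G_k^2/(NA_k)$ and
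\begin{equation}\label{eq:rec}
(k+1)(n-k)G_{k+1}+k(n+k+1)G_{k-1}=(2k+1)(n-2x)G_k\qquad(k<n);
\end{equation}
see~\cite[\S9.5]{kls}. By symmetry of the grid, $\phi_k(n-x)^2=\phi_k(x)^2$.

\subsection{Three lemmas}
The first lemma is a discrete version of Sonin's monotonicity argument~\cite[\S7.3]{szego}.

\begin{Lemma}\label{lem:shift}
Let $1\le p\le n$ and $S_p=\Lambda_{p-1}+\frac p{2p+1}\phi_p^2$. For all real $x$,
\[
S_p(x)-S_p(x+1)=\frac{n-1-2x}{NA_p}\big(G_p(x)-G_p(x+1)\big)^2 .
\]
Hence $S_p(x)\le S_p(x-m)$ and $\Lambda_p(x)\le3\Lambda_p(x-m)$ for integers $m$ with $0\le m\le x\le n/2$.
\end{Lemma}
\begin{proof}
Put $D_k=G_k(x)-G_k(x+1)$, $F_k=G_k(x)+G_k(x+1)$ and $y=n-1-2x$. Pascal's rule gives $D_k=\sum_ja_{k,j+1}b_j$, and $F_k=2G_k-D_k$. For $k<n$,
\begin{equation}\label{eq:I}
(n-k)D_{k+1}-(n+k+1)D_{k-1}=(2k+1)F_k .
\end{equation}
To check this, compare the coefficients of $b_j$ for $j\le k$ and divide by $a_{kj}/((j+1)(n-j))$. What remains is the polynomial identity
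\begin{multline*}
(n-k)(k+j+1)(k+j+2)-(n+k+1)(k-j)(k-j-1)\\=(2k+1)\big[2(j+1)(n-j)-(k+j+1)(k-j)\big].
\end{multline*}
Subtracting \eqref{eq:rec} at $x+1$ from \eqref{eq:rec} at $x$ gives
\[
(k+1)(n-k)D_{k+1}+k(n+k+1)D_{k-1}=(2k+1)(yD_k+F_k).
\]
Together with \eqref{eq:I}, this yields
\[
(n-k)D_{k+1}=yD_k+(k+1)F_k,\qquad(n+k+1)D_{k-1}=yD_k-kF_k .
\]
For fixed $k$ and $x$, both sides of the second relation are rational in $n$ with no pole at $n=k$. They agree at all integers $n>k$, hence also at $n=k$. Since $(n+k+1)/A_k=(n-k+1)/A_{k-1}$, for $1\le k\le n$ we get
\[
\frac{yD_k^2-kD_kF_k}{A_k}=\frac{(n-k+1)D_kD_{k-1}}{A_{k-1}}=\frac{yD_{k-1}^2+kD_{k-1}F_{k-1}}{A_{k-1}} .
\]
Summing over $1\le k\le p$ and using $D_0=0$,
\[
\frac{yD_p^2}{A_p}=\sum_{k<p}\frac{(2k+1)D_kF_k}{A_k}+\frac{pD_pF_p}{A_p}.
\]
This is the stated identity, because $D_kF_k=G_k(x)^2-G_k(x+1)^2$. The last claim follows from $S_p\le\Lambda_p\le3S_p$.
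\end{proof}

\begin{Lemma}\label{lem:prob}
There is a random variable $J\in\{0,\dots,p\}$ such that for all real $x$,
\begin{equation}\label{eq:jensen}
\Omega\,(\E b_J(x))^2\le\Lambda_p(x)\le\Omega\,\E[b_J(x)^2],\qquad\|\Phi'(x)\|^2\le\Omega\,\E[b_J'(x)^2].
\end{equation}
With $I=J+1$, the following also hold.
\begin{enumerate}[label=(\roman*)]
\item $\Pr(I=1)=t/\Omega\ge e^{-2t}$, and $\Omega\ge e^{4t/5}-1$.
\item $\Pr(|I-t|\ge\delta t)\lesssim\sqrt t\,e^{-\delta^2t/3}$ for $t\ge1$ and $0<\delta\le1$.
\item $\E I^{-v}\lesssim(1+t)^{-v}$ for $0\le v\le4$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Since $a_{kj}=\binom{k+j}k\binom{n-j}{n-k}/\binom nk$, Vandermonde's convolution gives $\sum_ja_{kj}=A_k$. For $k\ge1$ we have $(2k+1)A_k=(N+k+1)A_k-(N+k)A_{k-1}$, so
\[
\sum_{k\le p}(2k+1)A_k=(N+d)A_p-N=N\Omega.
\]
Thus $\Pr(\kappa=k,J=j)=(2k+1)a_{kj}/(N\Omega)$, for $0\le j\le k\le p$, defines a probability distribution. Under it,
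\[
\Lambda_p(x)=\Omega\,\E\big[\E[b_J(x)\mid\kappa]^2\big],\qquad\|\Phi'(x)\|^2=\Omega\,\E\big[\E[b'_J(x)\mid\kappa]^2\big].
\]
Jensen's inequality gives \eqref{eq:jensen}.

By induction on $p$, $\sum_{k=j}^p(2k+1)\frac{(k+j)!}{(k-j)!}=\frac{(p+1)(p+j+1)!}{(j+1)(p-j)!}$. So $\omega_i=\Pr(I=i)$ satisfies
\[
\omega_i=\frac{d\,(d+i-1)!\,(N-i)!}{\Omega\,i!\,(d-i)!\,N!},\qquad\omega_1=\frac t\Omega,\qquad\frac{\omega_{i+1}}{\omega_i}=\frac{d^2-i^2}{(i+1)(N-i)}\quad(1\le i<d).
\]

(i) The ratio is at most $2t/(i+1)$, since $(d-i)/(N-i)\le d/N$. Summing gives $1\le\omega_1e^{2t}$. Also
\[
\log(1+\Omega)=\sum_{j=0}^{d-1}\log\frac{N+j+1}{N-j}\ge\sum_{j=0}^{d-1}\frac{2(2j+1)}{2N+1}\ge\frac{4t}5 .
\]

(ii) The ratio is at least $t/(i+1)$ exactly when $i\le t$. Let $\omega_i^\circ=e^{-t}t^i/i!$ be the Poisson weights. Then $\omega_i/\omega_i^\circ$ is largest at $i=\lceil t\rceil\le d$, where $\omega_i^\circ\gtrsim t^{-1/2}$ by Stirling's formula. Hence $\omega_i\lesssim\sqrt t\,\omega_i^\circ$ for all $i$. The Poisson Chernoff bound gives (ii).

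(iii) For $v=4$ and $t\ge1$, use (ii) with $\delta=1/2$. The case $t\le1$ is trivial, and smaller $v$ follow by Jensen's inequality.
\end{proof}

Part (i) gives $t\le\Omega\le te^{2t}$. With \eqref{eq:W} we obtain
\begin{equation}\label{eq:Wsize}
W\asymp\frac{\sqrt\Omega}{(1+t)\log(e+t)},\qquad W\asymp\sqrt t\ \ (t\le1),\qquad W\gtrsim e^{t/4}\ \ (t\ge1).
\end{equation}

\begin{Lemma}\label{lem:point}
We have $\|\Phi(x)\|\lesssim\sqrt\Omega\,(1+t)^{-2}$ on $\{0\}\cup[1,n-1]$, and $\|\Phi'(x)\|\lesssim\sqrt\Omega\,(1+t)^{-1-x/2}$ on $[0,1]$.
\end{Lemma}
\begin{proof}
Let $j\ge1$ and $x\in[0,1]$, and put $s_j=\sum_{i=1}^{j-1}1/i\in[\log j,1+\log j]$. Then
\begin{equation}\label{eq:b}
0\le-b_j(x)=\frac xj\prod_{i=1}^{j-1}\Big(1-\frac xi\Big)\le\frac xje^{-xs_j}\le x\,j^{-1-x}.
\end{equation}
With one factor omitted, the product is at most $e^{1-xs_j}$. So the product rule gives
\[
|b_j'(x)|\le j^{-1}(1+e\,xs_j)e^{-xs_j}\le3j^{-1}e^{-xs_j/2}\le3j^{-1-x/2}.
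\]
Since $b_0'=0$, the derivative bound follows from \eqref{eq:jensen} and Lemma~\ref{lem:prob}(iii).

Next, $|b_j(1+x)|=(1+x)|b_{j-1}(x)|/j$. So $|b_j|\lesssim(j+1)^{-2}$ on $\{0\}\cup[1,2]$ for all $j\ge0$, and Lemma~\ref{lem:prob} gives the first bound on this set. Lemma~\ref{lem:shift} and symmetry extend it to $[1,n-1]$.
\end{proof}

\subsection{Part (a) and the limit $t\to\infty$}
Lemma~\ref{lem:point} and \eqref{eq:Wsize} give
\begin{equation}\label{eq:cell}
\|\Phi(0)\|+\int_0^1\|\Phi'(x)\|\,dx\lesssim W .
\end{equation}
This bounds $\|\Phi\|$ on the two end cells, and Lemma~\ref{lem:point} bounds it elsewhere. Hence $\sqrt{\Lambda^*}\lesssim W$.

Let $t\to\infty$. By Lemma~\ref{lem:point}, $\|\Phi\|=o(W)$ on $[1,n-1]$. By Lemma~\ref{lem:prob}(ii), the event $|I-t|<t^{2/3}$ fails with probability $O(t^{-4})$. On $[0,1]$, \eqref{eq:b} gives $|b_j|\le1$ for all $j$, and $|b_j|\le1/(e\,j\log j)$ for $j\ge2$. So \eqref{eq:jensen} yields
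\[
\Lambda^*\le(1+o(1))\,\Omega/(e\,t\log t)^2 .
\]
For the reverse inequality take $x=1/\log t$. Since $\log(1-y)\ge-y-y^2$ on $[0,1/2]$, the product in \eqref{eq:b} gives $-b_j(x)\ge xj^{-1-x}e^{-x-2x^2}$ for $j\ge1$. Hence $-\E b_J(x)\ge(1-o(1))/(e\,t\log t)$. By \eqref{eq:jensen}, $\sqrt{\Lambda^*}/W\to1$. All error terms depend only on $t$.

In particular, $\sqrt{\Lambda^*}\ge W/2$ when $t$ exceeds an absolute constant. For the remaining $t$, use $b_j(0)=0$ for $j\ge1$ to get
\begin{equation}\label{eq:zero}
\Lambda^*\ge\Lambda_p(0)\ge\Omega\Pr(I=1)^2\ge\Omega e^{-4t}\ge W^2e^{-4t}.
\end{equation}
This proves (a).

\subsection{Decay away from the endpoints}
\begin{Lemma}\label{lem:decay}
Write $x=n(1-\cos\theta)/2$ with $\theta\in[0,\pi]$. On $[1,n-1]$ we have $\Lambda_p(x)\lesssim\Lambda^*(1+d\sin\theta)^{-1/3}$. Also $\Lambda^*\le(1+o(1))t$ as $t\to0$.
\end{Lemma}
\begin{proof}
Let $h$ have degree at most $p$ and put $m=\lceil8t\rceil$. Expanding $h$ in Legendre polynomials and using their differential equation gives $\int_0^nx(n-x)h'^2\le p(p+1)\int_0^nh^2$. On $[m,n-m]$ we have $x(n-x)\ge mn/2$. Also $p(p+1)/n\le t$. On each cell $[i,i+1]$ we have $|h|\le|h(i)|+\|h'\|_{L^2(i,i+1)}$. So by Minkowski's inequality,
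\[
\|h\|_{L^2(m,n-m)}\le\|h\|_N+\sqrt{2t/m}\,\|h\|_{L^2(0,n)},
\]
where the left side is zero if $2m\ge n$. The rest of $[0,n]$ has length at most $2m$, and there $h^2\le\Lambda^*\|h\|_N^2$. Therefore
\[
\|h\|_{L^2(0,n)}\le\Gamma\|h\|_N,\qquad\Gamma=\frac{1+\sqrt{2m\Lambda^*}}{1-\sqrt{2t/m}} .
\]
The Legendre polynomials satisfy $|P_k(\cos\theta)|\le1$ and, for $k\ge1$, $P_k(\cos\theta)^2\le2/(\pi k\sin\theta)$~\cite[Theorem 7.3.3]{szego}. The variational formula for $\Lambda_p$ now gives
\begin{equation}\label{eq:leg}
\Lambda_p(x)\le\frac{\Gamma^2}n\sum_{k\le p}(2k+1)P_k(\cos\theta)^2\le\frac{\Gamma^2}n\min\Big\{d^2,\frac{2d}{\sin\theta}\Big\}.
\end{equation}
As $t\to0$ we have $m=1$, $N\to\infty$ and, by part (a), $\Lambda^*\to0$. So $\Gamma\to1$, which proves the second claim.

In general $\Gamma^2\lesssim1+(1+t)\Lambda^*$, and $\Lambda^*\gtrsim\min\{t,1\}$ by (a) and \eqref{eq:Wsize}. Thus \eqref{eq:leg} gives
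\[
\Lambda_p(x)\lesssim\Lambda^*(1+t)^2/(1+d\sin\theta).
\]
On $[1,n-1]$, Lemma~\ref{lem:point} and (a) also give $\Lambda_p(x)\lesssim\Lambda^*/(1+t)$. Take the geometric mean of these two bounds with weights $1/3$ and $2/3$.
\end{proof}

\subsection{The rest of part (b)}
The limit for $t\to0$ follows from \eqref{eq:zero}, Lemma~\ref{lem:decay} and $W^2\sim t$.

For $p<n$ we have $\Lambda_p\le S_{p+1}\le\Lambda_{p+1}$. Lemma~\ref{lem:shift} therefore gives
\begin{equation}\label{eq:sand}
\max_{[0,1]}\Lambda_p\le\Lambda^*\le\max_{[0,1]}S_{p+1}\le\max_{[0,1]}\Lambda_{p+1}.
\end{equation}
Let $N\to\infty$ and $t\to t_0$, and put $v_k=k^2/N$. The formula
\[
a_{kj}=\frac1{j!}\prod_{i=0}^{j-1}\frac{(k-i)(k+i+1)}{n-i}
\]
shows that $a_{kj}\le(2k^2/n)^j/j!$, and that $a_{kj}=v_k^j/j!+o(1)$ for fixed $j$, uniformly in $k\le p+1$. Since $|b_j|\le1$ on $[0,1]$,
\[
G_k(x)=\sum_{j\ge0}b_j(x)\frac{v_k^j}{j!}+o(1)={}_1F_1(-x;1;v_k)+o(1),
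\]
uniformly in these $k$ and in $x\in[0,1]$. Also $A_k=e^{v_k+o(1)}$ and $(2k+1)/N=v_{k+1}-v_k$. So $\Lambda_p$ and $\Lambda_{p+1}$ are, up to $o(1)$, Riemann sums for the integral in \eqref{eq:kummer}. They converge to it uniformly on $[0,1]$, and \eqref{eq:sand} proves \eqref{eq:kummer}.

Finally, suppose $(p+1)(p+2)\le2n$ and $k\le p+1$. Then $a_{k1}=k(k+1)/n\le2$, and for $1\le j<k$,
\[
\frac{a_{k,j+1}}{a_{kj}}=\frac{k(k+1)-j(j+1)}{(j+1)n-j(j+1)}\le1 .
\]
On $[0,1]$ we have $b_j\le0$ for $j\ge1$, and $\sum_{j=1}^k|b_j(x)|=1-\prod_{i=1}^k(1-x/i)\le1$. Hence $|G_k|\le1$ there. Since $A_k\ge1$, we get $S_{p+1}\le(d^2+d)/N$ on $[0,1]$, and \eqref{eq:sand} completes (b).

\subsection{Part (c)}
Let $Z=Z_1$. We first show that $\E\|Z\|_\infty\lesssim\sqrt{\Lambda^*}$, with the norm taken on $[0,n]$. On $[0,1]$ we have $|Z|\le|Z(0)|+\int_0^1|Z'|$, which has mean $\lesssim\sqrt{\Lambda^*}$ by \eqref{eq:cell} and (a). The last cell is symmetric. This settles $n\le2$.

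For $n\ge3$, the interval $[1,n-1]$ corresponds to an interval $\Theta$ of angles of length at least $\pi-2\arccos\frac13>\frac12$. As a function of $\theta$, $Z$ is a trigonometric polynomial of degree at most $p$, so Bernstein's inequality gives $|\partial_\theta Z|\le p\|Z\|_\infty$. If the maximum is attained in $\Theta$, then $|Z|\ge\|Z\|_\infty/2$ on a subinterval of $\Theta$ of length $1/(2d)$. In all cases,
\[
\|Z\|_\infty\le\max_{[0,1]\cup[n-1,n]}|Z|+2\Big(2d\int_\Theta Z^8\,\mathrm d\theta\Big)^{1/8}.
\]
We have $\E Z(x)^8=105\Lambda_p(x)^4$ and $d\int_0^\pi(1+d\sin\theta)^{-4/3}\,\mathrm d\theta\lesssim1$. By Lemma~\ref{lem:decay} and Jensen's inequality, the second term has mean $\lesssim\sqrt{\Lambda^*}$.

By Gaussian concentration, an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2\log(1/\alpha)}$ with probability at most $\alpha$. For fixed $(s,a)$, the process \eqref{eq:err} has the law of $\tau'Z$ for some $\tau'\le\tau$, and $\|Z\|_\infty$ is $\sqrt{\Lambda^*}$-Lipschitz in $g_1$. This gives the first bound.

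The supremum of the error over all queries is at most $K_\fs\sigma\max_x\sum_j|Z_j(x)|$. This has mean $\lesssim\tau\sqrt{M\Lambda^*}$ and is $\tau\sqrt{\Lambda^*}$-Lipschitz in $(g_1,\dots,g_M)$, which gives the second bound.\qed

\section{Proofs of Proposition~\ref{prop:mono} and Theorem~\ref{thm:mono}}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
\emph{Lagrangian optimizers.} For $\lambda\in\mathbb R$, let $U_\lambda(s)=\sup_\pi(V_r^\pi(s)-\lambda V_c^\pi(s))$. It is convex and Lipschitz in $\lambda$, uniformly in $s$. It is the bounded measurable solution of the Bellman equation
\[
U_\lambda(s)=\max_a\,(r-\lambda c+\gamma\Pcal U_\lambda)(s,a).
\]
Let $\Acal_\lambda(s)$ be the compact set of maximizers. Every stationary policy supported on these sets attains $U_\lambda$ at all states. For $\vartheta\in[0,1]$ define
\[
\mathcal T_{\lambda,\vartheta}v(s)=(1-\vartheta)\min_{a\in\Acal_\lambda(s)}(c+\gamma\Pcal v)(s,a)+\vartheta\max_{a\in\Acal_\lambda(s)}(c+\gamma\Pcal v)(s,a).
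\]
The functions being optimized are measurable in $s$ and continuous in $a$. By the measurable maximum theorem~\cite[Theorem 18.19]{ab}, the extrema are measurable and have measurable selectors.

The operator $\mathcal T_{\lambda,\vartheta}$ is an order-preserving $\gamma$-contraction, and it is nondecreasing and continuous in $\vartheta$. So its fixed point $v_{\lambda,\vartheta}$ is nondecreasing in $\vartheta$ and continuous in $\vartheta$ in the supremum norm. Let $\pi_{\lambda,\vartheta}$ play a minimizing selector for $v_{\lambda,\vartheta}$ with probability $1-\vartheta$ and a maximizing one with probability $\vartheta$. This stationary policy attains $U_\lambda$ and has cost value $v_{\lambda,\vartheta}$.

\emph{Their costs are ordered.} Danskin's theorem~\cite[Proposition B.25]{bertsekas} applies to a maximum over a compact set of jointly continuous functions that are convex in $\lambda$. It says that a directional derivative of the maximum is the largest directional derivative among the maximizers. Apply it to the Bellman equation, using dominated convergence to differentiate under $\Pcal$. It shows that $-\partial_\lambda^+U_\lambda$ is a fixed point of $\mathcal T_{\lambda,0}$ and $-\partial_\lambda^-U_\lambda$ is a fixed point of $\mathcal T_{\lambda,1}$. Hence $v_{\lambda,0}=-\partial^+_\lambda U_\lambda$ and $v_{\lambda,1}=-\partial^-_\lambda U_\lambda$. By convexity,
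\begin{equation}\label{eq:chain}
v_{\lambda,1}\le v_{\lambda',0}\quad\text{at every state, whenever }\lambda>\lambda'.
\end{equation}

\emph{Matching the threshold.} Put $\bar\epsilon=\mu_0(v_{0,1})$. For $\epsilon\ge\bar\epsilon$ choose $(\lambda,\vartheta)=(0,1)$. For $\epsilon<\bar\epsilon$, let $\lambda$ minimize $\mu_0(U_\lambda)+\lambda\epsilon$ over $\lambda\ge0$. This function is at least $\inf r/(1-\gamma)+\lambda\zeta$, and its value at $0$ is at most $\sup r/(1-\gamma)$. So a minimizer exists and satisfies $\lambda\le H_r/\zeta$. The first-order conditions give
\[
\mu_0(v_{\lambda,0})\le\epsilon\le\mu_0(v_{\lambda,1}),
\]
where for $\lambda=0$ the second inequality comes from $\epsilon<\bar\epsilon$. Choose $\vartheta$ with $\mu_0(v_{\lambda,\vartheta})=\epsilon$.

In both cases $\pi^*(\cdot|\epsilon)=\pi_{\lambda,\vartheta}$ is feasible, maximizes the Lagrangian and satisfies complementary slackness. It is therefore optimal, and its cost is $\min\{\epsilon,\bar\epsilon\}$.

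\emph{Comparing two thresholds.} Let $\epsilon<\epsilon'$ have multipliers $\lambda$ and $\lambda'$, and put $\delta_\fs=V_\fs^{\pi^*(\cdot|\epsilon')}-V_\fs^{\pi^*(\cdot|\epsilon)}$. If $\epsilon\ge\bar\epsilon$, the two policies coincide. Otherwise $0<\mu_0(\delta_c)\le\epsilon'-\epsilon$. Then \eqref{eq:chain} and monotonicity in $\vartheta$ force $\lambda\ge\lambda'$ and $\delta_c\ge0$ at every state. Lagrangian optimality of both policies at every state gives
\[
0\le\lambda'\delta_c\le\delta_r\le\lambda\delta_c .
\]
The increment of $Q^*_\fs(s,a|\cdot)$ is $\gamma\Pcal\delta_\fs(s,a)\ge0$. Under coverage it is at most $\gamma C_0\mu_0(\delta_\fs)\le L_\fs(\epsilon'-\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $q(x)$ be the critic at $(s,a)$ in the grid coordinate, extended by its endpoint values outside $[0,n]$. The $k$ nodes nearest to $x$ lie within distance $k$ of $x$. The noise in $\bar Q_k$ is Gaussian with variance at most $\tau^2/k$. For $k=k(v,l)$ we have $kl+v/\sqrt k\le\rho(v,l)$.

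(a) By monotonicity, the bias is at most $q(x+k)-q(x-k)$ in absolute value. The integral of this over $\mathbb R$ is at most $2kH_\fs$. So the averaged error is at most $k\ell_0+\tau/\sqrt k$.

(b) The bias is at most $k\ell$, and the noise is at most $u/\sqrt k$ with probability at least $1-\alpha$.

(c) The first claim follows from (b) and Theorem~\ref{thm:poly}(a). Let $\ell\le u$. Then $\rho(u,\ell)\asymp u/\sqrt N+(u^2\ell)^{1/3}\lesssim u$. If $t\le1$, then $W\asymp\sqrt t$. If $t>1$, then both $uW$ and $u\sqrt t$ are $\gtrsim u$, so both minima are $\asymp\rho(u,\ell)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The next lemma is a converse to Proposition~\ref{prop:mono}.

\begin{Lemma}\label{lem:real}
Let $C_0>1$, and let $q\ge0$ be continuously differentiable on $[\epsilon_L,\epsilon_H]$ with $0\le q'\le\gamma C_0$. There is a CMDP satisfying Assumption~\ref{as:lin}, with a state $s_*$ satisfying Assumption~\ref{as:cov}, such that $Q^*_c(s_*,a|\epsilon)=q(\epsilon)$. If $q$ is a polynomial of degree at most $p$, so is $\bz^*$. Within this family $\bpsi$ is fixed, and the independent variables $Y_i\sim\mathcal N(q(\tilde\epsilon_i),\tau^2)$ are sufficient for $q$.
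\end{Lemma}
\begin{proof}
Take $\mathcal S=[0,1]\cup\{s_*,\bot\}$ and $\Acal=\{0,1\}$, with $\mu_0$ uniform on $[0,1]$. The state $\bot$ is absorbing, with zero reward and cost. Fix $\bar c>\epsilon_H$ so large that $C_0\Delta\le\bar c$ and $C_0(1-\epsilon_H/\bar c)\ge1$. At $s\in[0,1]$, action $a$ earns $(2-s)a$, costs $\bar ca$ and leads to $\bot$. Up to null sets, the unique optimal policy at threshold $\epsilon$ plays $a=1$ exactly on $[0,\epsilon/\bar c]$.

At $s_*$, both actions earn $0$ and cost $q(\epsilon_L)$, and the next state has a density on $[0,1]$. This density is $0$ below $\epsilon_L/\bar c$ and equals $q'(\bar cs)/\gamma$ on $[\epsilon_L/\bar c,\epsilon_H/\bar c]$. Above that, it is the constant that makes the total mass one. By the choice of $\bar c$, it takes values in $[0,C_0]$. Then
\[
Q_c^*(s_*,a|\epsilon)=q(\epsilon_L)+\bar c\int_{\epsilon_L/\bar c}^{\epsilon/\bar c}q'(\bar cs)\,ds=q(\epsilon).
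\]
Let $\mathbf v=(1,-1,0,\dots,0)$. Set $\bpsi(s_*,a)=K_c\mathbf 1$, $\bpsi(\bot,a)=0$, and $\bpsi(s,a)=K_ca\mathbf v$ for $s\in[0,1]$. Assumption~\ref{as:lin} holds with
\[
\bz^*(\epsilon)=\frac{q(\epsilon)}{K_cM}\mathbf 1+\frac{\bar c}{2K_c}\mathbf v .
\]
The noise is isotropic. So the part of $\bz_i$ orthogonal to $\mathbf 1$ is independent of $Y_i=K_c\mathbf 1^\top\bz_i$, and its law does not depend on $q$.
\end{proof}

We now use the grid coordinate, in which the slope condition reads $0\le q'\le\ell$. A subscript $m$ on $t$, $W$, $\Phi$ or $\Lambda^*$ denotes that quantity for degree $m$, where $1\le m\le n$. Let $x_m$ maximize $\Lambda_m$ on $[0,n]$, and put $h_m(x)=\Phi_m(x_m)^\top\Phi_m(x)/\Lambda_m^*$. Then
\begin{equation}\label{eq:h}
h_m(x_m)=\|h_m\|_\infty=1,\qquad\|h_m\|_N^2=1/\Lambda^*_m,\qquad\|h_m'\|_\infty\lesssim\log(1+t_m).
\end{equation}
The first two claims follow from Cauchy--Schwarz and orthonormality. For the third we use Markov's inequality: on an interval of length $l$, a polynomial of degree at most $m$ satisfies $\|h'\|_\infty\le2m^2\|h\|_\infty/l$. If $t_m\le1$, it gives $\|h'_m\|_\infty\le2m^2/n\le2t_m$. If $t_m>1$, Lemma~\ref{lem:point} and Theorem~\ref{thm:poly}(a) give $|h_m'|\lesssim\log(1+t_m)$ on the end cells, and $|h_m|\lesssim\log(1+t_m)/t_m$ on $[1,n-1]$. For $n\ge3$, apply Markov's inequality on $[1,n-1]$, where $2m^2/(n-2)\le6t_m$.

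\medskip\noindent\textbf{Part (a).} Theorem~\ref{thm:poly}(a) shows that $u\sqrt{\Lambda^*}$ is achievable. Let $w<u\sqrt{\Lambda^*}$ and $T>0$. Choose a linear function $q_0$ such that $q_\vartheta=q_0+\vartheta h_p$ is nonnegative and nondecreasing for all $|\vartheta|\le T$. Lemma~\ref{lem:real}, with $C_0$ large enough, realizes the whole family.

Estimating $q_\vartheta(x_p)$ amounts to estimating $\vartheta$. By \eqref{eq:h}, a sufficient statistic is
\[
X=\Lambda^*\sum_ih_p(i)\big(Y_i-q_0(i)\big)\sim\mathcal N(\vartheta,\tau^2\Lambda^*).
\]
Let $\vartheta$ be uniform on $[-T,T]$, and let $\varphi$ be the density of $\mathcal N(0,\tau^2\Lambda^*)$. The joint density of $(X,\vartheta)$ is at most $\varphi(X-\vartheta)/(2T)$. Among intervals of length $2w$, the centered one has the largest mass under $\varphi$. So every estimator satisfies
\[
\Pr(|\hat\vartheta-\vartheta|\le w)\le\Pr(|X|>T)+\int_{-w}^w\varphi .
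\]
The integral is less than $1-\alpha$, and the first term tends to $0$ as $T\to\infty$. Hence $w$ is not achievable.

\medskip\noindent\textbf{Parts (b) and (c).} Let $h$ be continuously differentiable on $[0,n]$ with $\|h\|_\infty=1$, and put
\[
\eta=\tfrac12\min\{u/\|h\|_N,\ \ell/\|h'\|_\infty\},\qquad q_\pm(x)=\eta+\ell x/2\pm\eta h(x),
\]
where division by zero gives $\infty$. Lemma~\ref{lem:real} realizes both $q_+$ and $q_-$. They differ by $2\eta$ at some point, while their mean vectors are at distance at most $u$.

Let $\overline F$ be the standard Gaussian tail and $z=z_{\alpha/2}\ge1.64$. Every test between the two instances errs on one of them with probability at least
\[
\overline F(z/2)\ge e^{3z^2/8}\,\overline F(z)>\alpha,
\]
because $e^{y^2/2}\overline F(y)$ is decreasing. So no radius below $\eta$ is achievable. For $h=h_m$, \eqref{eq:h} and Theorem~\ref{thm:poly}(a) give
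\begin{equation}\label{eq:eta}
\eta\gtrsim\min\{uW_m,\ \ell/\log(1+t_m)\}.
\end{equation}
For $T\ge t_1=4/N$, let $m(T)$ be the largest $m\le p$ with $t_m\le T$. Either $m(T)=p$ or $t_{m(T)}\ge T/4$. Write $\rho=\rho(u,\ell)$.

\emph{Case $\ell\le u$.} Put $T=(\ell/u)^{2/3}\le1$, so that $\rho\asymp u/\sqrt N+u\sqrt T$. If $T<4/N$, then $h\equiv1$ gives $\eta=u/(2\sqrt N)\gtrsim\rho$. Otherwise $\rho\asymp u\sqrt T$, and we take $m=m(T)$. The second term in \eqref{eq:eta} is at least $\ell/T=u\sqrt T$. The first term either equals $uW$ or, by \eqref{eq:Wsize}, is $\gtrsim u\sqrt T$. Hence $\eta\gtrsim R$, which proves (b). For (c), take $p=n$. Then $uW\gtrsim u\gtrsim\rho$, so $R\asymp\rho$.

\emph{Case $\ell>u$.} Here $\rho\asymp\ell$. For (c), the function $h(x)=\sin\pi x$ vanishes on the grid and gives $\eta=\ell/(2\pi)$. For (b), put $T=16\log(e\ell/u)$ and $m=m(T)$. Either $W_m=W$, or \eqref{eq:Wsize} gives $uW_m\gtrsim ue^{T/16}\ge\ell$. By \eqref{eq:eta},
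\[
\eta\gtrsim\frac{\min\{uW,\ell\}}{\log(1+T)}\asymp\frac R{\log\log(e^e+\ell/u)} .
\]
This completes the proof.\qed

\end{document}
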